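\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{The measurement complexity of PCA: optimal coordinate sampling in the spiked covariance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) is usually analyzed in terms of the number of samples, but in many applications each coordinate of each sample has a cost. We determine how many adaptively chosen scalar measurements are needed to estimate the leading principal component in the spiked covariance model. The answer is an explicit formula in the dimension, the signal strengths and the $\ell_1$ norms of the signal directions. It is nonasymptotic, and it is sharp in a neighborhood of every spiked covariance matrix, up to a factor depending only on the number of signals. It extends to leading subspaces whose signals have comparable strength. The saving over full samples can be as large as the dimension, and for a wide range of spectral gaps the cost is set by a second-order term. The upper bound is attained in two rounds of measurements by a randomized, bias-corrected relative of the SuperPCA algorithm of Haas, Meier, Nakatsukasa and Park. The lower bound allows the coordinates to be chosen anew for every sample. Even choosing them one entry at a time saves at most a logarithmic factor, and this factor can occur.
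\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes data by their directions of largest variance. When each coordinate comes from a separate sensor, assay or function evaluation, the cost of finding these directions is the number of scalars that are measured. We study this cost in the spiked covariance model \cite{johnstone}. The samples $x_1,x_2,\ldots\in\R^p$ are independent with distribution $\mathcal N(0,K)$, where
\begin{equation}\label{eq:model}
K=L+\sigma^2I_p,\qquad L=U\Lambda U^T=\sum_{j=1}^k\beta_ju_ju_j^T .
\end{equation}
The signal directions $u_j$ are orthonormal, the strengths are $\beta_1\ge\dots\ge\beta_k\ge0$, and $\sigma>0$. We assume $p\ge2k$ and set $\beta_{k+1}=0$ and $\lambda_j=\beta_j+\sigma^2$. The target is the span of $U_1=[u_1,\dots,u_r]$, where $r\le k$ and the gap $\Delta=\beta_r-\beta_{r+1}$ is positive.

An algorithm with \emph{budget} $B$ may read at most $B$ entries of the samples, and may be randomized. A \emph{samplewise} algorithm chooses a set of coordinates $S_i$, using everything it has seen so far, and then reads $x_i(S_i)$. An \emph{entrywise} algorithm is more powerful: it reads one entry at a time and may return to earlier samples.

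Classical PCA spends its budget on $B/p$ full samples. Haas, Meier, Nakatsukasa and Park \cite{superpca} observed that this is wasteful when the leading strengths are close, because a slightly larger sample eigenspace then captures $u_1$ well before the first sample eigenvector does. Their algorithm SuperPCA obtains a candidate subspace from full samples and searches within it using many samples read on a few coordinates. In their experiments it saves much of the budget when the directions are nearly sparse or the noise is low, and it can stagnate otherwise. They leave open its complexity for a prescribed accuracy. We answer the underlying question for all algorithms: what is the smallest error achievable with $B$ measurements, and how is it achieved?

\subsection{Motivating examples}
The following are special cases of our results. Let $r=1$, $k=2$, $\sigma=1$ and $\beta_2\ge\beta_1/2$, and suppose we want $u_1$ to within an angle $\eps$. Separating the signals from the noise costs of order $p^2\lambda_1/(\beta_1\eps)^2$ measurements, with or without subsampling. Separating $u_1$ from $u_2$ with full samples costs $p\lambda_1^2/(\Delta\eps)^2$. Only this second cost can be reduced.

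If the directions are dense, with $\|u_j\|_1^2\asymp p$, the second cost drops to $\lambda_1(\lambda_1+p)/(\Delta\eps)^2$. The saving is a factor $\min\{p,\lambda_1\}$. So for dense signals of moderate strength no samplewise algorithm gains more than a constant, while for strong signals the gain is large.

Now let $\beta_1\asymp1$ and let the directions be arbitrary. The optimal budget is
\[
B\asymp\frac{p^2}{\eps^2}+\frac{\|u_1\|_1^2+\|u_2\|_1^2}{\eps^2\Delta^2}+\frac{p^{3/2}}{\eps\Delta}.
\]
For bounded $\ell_1$ norms and a small constant $\eps$ there are three regimes.
\begin{center}
\begin{tabular}{l|ccc}
 & $\Delta\ge p^{-1/2}$ & $p^{-3/2}\le\Delta\le p^{-1/2}$ & $\Delta\le p^{-3/2}$\\ \hline
full samples & $p^2$ & $p/\Delta^2$ & $p/\Delta^2$\\
optimal sampling & $p^2$ & $p^{3/2}/\Delta$ & $1/\Delta^2$
\end{tabular}
\end{center}
The middle regime is invisible in the limit $\eps\to0$. It arises because the many small entries of the signals, each too small to be resolved, together affect which direction is dominant. Other signals act in a similar way. For $\Delta=p^{-3/2}$, adding a dense third signal with $\beta_1-\beta_3=1/p$ raises the cost from $p^3$ to $p^{7/2}$.

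\subsection{Contributions}
We give
\begin{itemize}
\item a formula for the optimal error at budget $B$, with matching upper and local minimax lower bounds for every spiked covariance matrix (Section~\ref{sec:theory}), and
\item a polynomial-time algorithm that attains it in two rounds, without knowing the strengths, gaps, sparsity or noise level (Section~\ref{sec:alg}).
\end{itemize}
We also show that subsampling on a single fixed index set can lose a factor $\sqrt p/\log^2p$ in the budget, and that the largest possible gain from entrywise adaptivity is of order $\log p$.

\subsection{Notation}
The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\Theta(\cdot,\cdot)$ is the matrix of canonical angles. For subspaces of equal dimension, $\|\sin\Theta\|$ is the norm of the difference of the orthogonal projectors. Subvectors and submatrices are written $v(S)$ and $K(S,S)$. We fix $\kappa\ge\beta_1/\beta_r$, so $\kappa=1$ is allowed when $r=1$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$ and $\kappa$. If the directions $u_j$ are not unique, any choice may be fixed.

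\section{Review of related work}

\subsection{Estimation from full samples}
Finite sample bounds for PCA in the spiked model go back to Nadler \cite{nadler}. Minimax rates, with and without sparsity, are in \cite{caimawu,vulei}, and small gaps are treated in \cite{licai}. A rotation by $\theta$ in the plane of $u_r$ and $u_{r+1}$ produces a Kullback--Leibler divergence of $\Delta^2\sin^2\theta/(2\lambda_r\lambda_{r+1})$ per sample. Thus every method based on full samples, including sparse PCA, needs of order $p\lambda_r\lambda_{r+1}/(\Delta\eps)^2$ measurements. The theorems of \cite{superpca} are a posteriori bounds for a candidate subspace computed from full samples. They do not cover the subsampling stage.

\subsection{Estimation from partial samples}
Lounici \cite{lounici} studies covariance estimation with randomly missing entries, and Pavez and Ortega \cite{pavez} optimize the sampling probabilities. Gonen et al.\ \cite{gonen} bound the sample complexity of subspace learning from a few coordinates per sample, with loss measured by reconstruction error. Kim and Bayati \cite{kim} use actively chosen coordinates to recover the whole signal subspace when the noise is small. Budgets on entries have also been studied for Toeplitz covariances \cite{eldar} and for detecting correlations \cite{castro}.

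The closest minimax result is due to Saad-Falcon, Ancelin and Romberg \cite{saad}. With two adaptive linear measurements per sample, they show that the worst-case squared error for $u_1$ is of order $\lambda_1\lambda_2p^2/(\Delta^2B)$. Their lower bound uses a single spike and corresponds to the first term of our formula, which we prove by a similar counting of information. To our knowledge, no earlier result determines the cost of separating close signals by coordinate measurements or its dependence on the directions.

\subsection{Perturbation theory and row sampling}
Our measurement errors are much larger along dense directions than along sparse ones, and their norm can far exceed $\Delta$. Bounds of Davis--Kahan type are then uninformative, so we use a relative bound in the spirit of Jirak and Wahl \cite{jirak}. We control bilinear forms of spectral functions by Gaussian concentration, as Koltchinskii and Lounici do in \cite{klbilinear}. Our sampling rules use Lewis weights \cite{lewis,cohenpeng} and volume sampling \cite{dw}. A tradeoff between leverage scores and their square roots, similar to \eqref{eq:pi} below, appears for linear regression in \cite{chen}.

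\section{Main theoretical results: the optimal error for a given budget}\label{sec:theory}
To each signal we attach a gap and a cost,
\[
\Delta_j=\begin{cases}\beta_j-\beta_{r+1},&j\le r,\\ \beta_r-\beta_j,&j>r,\end{cases}
\qquad c_j=\lambda_1\bigl(\lambda_{r+1}+\sigma^2\|u_j\|_1^2\bigr).
\]
Define
\[
\mathcal V=\frac{p^2\sigma^2\lambda_1}{\beta_1^2}+\sum_{j=1}^k\frac{c_j}{\Delta_j^2},\qquad
\mathcal W=\frac1\Delta\Biggl(\frac{p^{3/2}\sigma^2\lambda_1}{\beta_1}+\sum_{j=1}^k\frac{c_j}{\Delta_j}\Biggr),
\]
and
\begin{equation}\label{eq:rate}
\cR_B(K)=\sqrt{\frac{\mathcal V}{B}}+\frac{\mathcal W}{B}.
\end{equation}
We show that $\cR_B(K)$ is the optimal error. The proofs are in Section~\ref{sec:proofs}.

\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
There is a polynomial-time samplewise algorithm, with inputs $p,k,r,B$ and $\delta\in(0,1/2)$, that makes at most $B$ measurements in two rounds and has the following property. Let $B'=B/\log(1/\delta)$ and suppose $B'\ge Cp$. For every $K$ of the form \eqref{eq:model}, with probability at least $1-\delta$, its output satisfies
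\[
\|\sin\Theta(U_1,\widehat U_1)\|\le C\,\cR_{B'}(K).
\]
\end{theorem}
The condition $B'\ge Cp$ only asks for the price of a constant number of full samples. No lower bound on the gap or on the signal-to-noise ratio is assumed.

\subsection{Lower bound}
A lower bound at a given $K$ has to involve nearby matrices, since an algorithm could guess $U_1$. Set
\begin{equation}\label{eq:nu}
\eps_0=\frac{p\sigma\sqrt{\lambda_1}}{\beta_1\sqrt B},\qquad
\nu(v)=\frac{\sqrt{\lambda_1}}{\beta_1\sqrt B}\Bigl(\sqrt{\lambda_{r+1}}\,\|v\|+\sigma\|v\|_1\Bigr),\qquad
\tau_j=\nu(u_j)+\frac{\eps_0^2}{\sqrt p}.
\end{equation}
Let $\cK_B(K)$ be the set of matrices
\[
K'=V(\Lambda+\beta_1E)V^T+\sigma^2I,\qquad V^TV=I_k,\quad \|V-U\|\le\eps_0,\quad E=E^T,\quad |E_{ij}|\le\tau_i+\tau_j,
\]
whose signal strengths satisfy $\beta_j/2\le\beta'_j\le2\beta_j$. Their signal directions are taken in $\spn(V)$. The size of this neighborhood does not depend on the gaps, and it shrinks like $B^{-1/2}$.

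\begin{theorem}\label{thm:lower}
Let $K$ be of the form \eqref{eq:model} and suppose $\cR_B(K)\le c$.
\begin{enumerate}
\item[(a)] Every $K'\in\cK_B(K)$ satisfies $\cR_B(K')\le C\,\cR_B(K)$.
\item[(b)] For every samplewise algorithm with budget $B$, and for every entrywise algorithm with budget $B/\log(2p)$, there is $K'\in\cK_B(K)$, with leading directions $U_1'$, such that
\[
\Prob_{K'}\Bigl(\|\sin\Theta(U_1',\widehat U_1)\|\ge c\,\cR_B(K)\Bigr)\ge\frac1{400}.
\]
\end{enumerate}
\end{theorem}

By (a), the algorithm of Theorem~\ref{thm:upper} with $\delta=10^{-3}$ has error $O(\cR_B(K))$ throughout $\cK_B(K)$. By (b), no samplewise algorithm does better there, even one designed with knowledge of $K$. So once a constant number of full samples is affordable, the budget that is necessary and sufficient for accuracy $\eps\le c$ is
\[
B\asymp\frac{\mathcal V}{\eps^2}+\frac{\mathcal W}{\eps}.
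\]

\begin{remark}
As in \cite{superpca}, no sparsity is promised to the algorithm: the neighborhood contains small dense perturbations of the directions. A promise of exact sparsity gives a different problem, in which the terms $p^2$ and $p^{3/2}$ can be reduced.
\end{remark}

\subsection{Weaker and stronger sampling schemes}
SuperPCA reads all of its later samples on one index set. The first part of the next result shows that a fixed set can be far from optimal, even if it is chosen with knowledge of $K$ and the data are processed arbitrarily. The second part shows that the logarithm in Theorem~\ref{thm:lower} is needed.

\begin{proposition}\label{prop:schemes}
Let $\sigma=1$ and $r=1$, and let $B$ be sufficiently large in terms of $K$.
\begin{enumerate}
\item[(a)] Let $k=2$ and $1\le\beta_2<\beta_1\le2$. Suppose a samplewise algorithm with budget $B$ reads each sample either in full or on a nonempty set $\mathcal I$ fixed in advance. Then at some spiked $K'$ with $\|K'-K\|\lesssim\sqrt{p/B}$, with probability at least $1/4$, its squared error is at least
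\[
c\,\frac{|\mathcal I|+p\|u_2(\mathcal I^c)\|^2}{\Delta^2B}.
\]
\item[(b)] Let $k=1$, $K=I+e_1e_1^T$ and $p\ge C$. Some entrywise algorithm with budget $B$ has error at most $C\,\cR_B(K)/\sqrt{\log p}$ with probability at least $0.999$ at every $K'\in\cK_B(K)$.
\end{enumerate}
\end{proposition}

For example, take $u_1=e_1$, $u_2\propto(0,1,\frac12,\dots,\frac1{p-1})^T$ and $\Delta\le1/p$. The numerator in (a) is at least of order $\sqrt p$ for every $\mathcal I$, whereas $\mathcal V\asymp(\log^2p)/\Delta^2$.

\section{An optimal algorithm: randomized subsampling and a corrected Rayleigh--Ritz step}\label{sec:alg}
We describe the algorithm for $\sigma=1$ and constant success probability. Section~\ref{sec:pfupper} removes both restrictions.

\subsection{The corrected Rayleigh--Ritz step}
Let the columns of $\Omega$ span a candidate subspace, and write $\Omega=UH+Z$ with $U^TZ=0$. The Rayleigh--Ritz process solves the eigenproblem for the pencil $(\Omega^TL\Omega,\Omega^T\Omega)$, that is,
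\[
H^T\Lambda Hy=\theta\,(H^TH+Z^TZ)y .
\]
The term $Z^TZ$ perturbs the eigenvectors, and a small gap amplifies its effect. We construct $\Omega$ so that $Z^TZ$ can be predicted to relative accuracy $p^{-1/2}$, and we subtract the prediction. This is an errors-in-variables correction, related in spirit to the total least squares variant suggested in \cite{superpca}.

We also append $k$ raw samples to the candidate subspace. They allow the other signals to be cancelled exactly from an approximation to $u_j$, including signals too weak to be estimated. Finally, a small shift $\rho I$ suppresses the directions that carry only noise.

\begin{algorithm}[ht]
\caption{Inputs: budget $B$ and integers $k,r$. The constant $C_1$ depends only on $k$.}\label{alg}
\begin{algorithmic}[1]
\STATE Let $n=\lfloor B/(6p)\rfloor$. Read $2n+k$ full samples and arrange them as $X_1,X_2\in\R^{p\times n}$ and $X_3\in\R^{p\times k}$. Put $\widehat K_i=X_iX_i^T/n$ for $i=1,2$.
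\STATE Let $Q$ hold the $k$ leading eigenvectors of $\widehat K_1$, let $\hat\lambda=\|\widehat K_1\|$, and let $\hat\beta=\hat\lambda-1$.
\STATE With $\rho=C_1\hat\lambda\min\{p,(p+\hat\lambda)^{1/2}\}/(n\hat\beta^2)$, form
\[
\Omega=\frac1{\hat\beta}\Bigl[(\widehat K_2-I)Q,\ (\hat\lambda/n)^{1/2}X_3\Bigr],\qquad
M=\Omega^T\Omega-\frac p{n\hat\beta^2}\begin{bmatrix}Q^T\widehat K_2Q&0\\0&\hat\lambda I_k\end{bmatrix}+\rho I .
\]
\STATE Using at most $B/2$ entries of fresh samples, compute a symmetric bilinear estimate $\widehat L(v,w)$ of $v^TLw$ on $\cC=\spn(\Omega)$, as in Section~\ref{sec:rules}. Let $A_{ij}=\widehat L(\Omega e_i,\Omega e_j)$.
\STATE Let $Y$ hold the $r$ leading eigenvectors of $Ay=\theta My$. Output an orthonormal basis $\widehat U_1$ of $\spn(\Omega Y)$.
\end{algorithmic}
\end{algorithm}

If $\hat\beta\le0$, if $M$ is not positive definite, or if $\Omega Y$ is rank deficient, the output is arbitrary.

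\subsection{Selecting the coordinates}\label{sec:rules}
Let $d=\dim\cC\le2k$. In both rules below, each sample is subsampled twice, independently, so that the product of two unbiased linear estimates is unbiased.

\paragraph{Moderate signals: $\hat\lambda\le p$.}
The $\ell_1$ Lewis weights of $\cC$ \cite{lewis,cohenpeng} are numbers $\ell_l\ge0$ with sum $d$ such that $\|v\|_*^2=\sum_lv(l)^2/\ell_l$ satisfies
\[
\|v\|_*\le\|v\|_1\le\sqrt d\,\|v\|_*\qquad(v\in\cC).
\]
Approximations within a constant factor suffice and are computable in polynomial time \cite{cohenpeng}. Choose an orthonormal basis $q_1,\dots,q_d$ of $\cC$ that is also orthogonal for $\|\cdot\|_*$. It separates the sparse directions of $\cC$ from the dense ones, in the sense that
\begin{equation}\label{eq:basis}
\sum_i|q_i^Tv|\,\|q_i\|_1\le\sqrt d\sum_i|q_i^Tv|\,\|q_i\|_*\le d\,\|v\|_*\le d\,\|v\|_1\qquad(v\in\cC).
\end{equation}
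Divide the budget equally among the unit vectors $w=q_i$ and $w=(q_i+q_j)/\sqrt2$, $i<j$. For each of them let
\begin{equation}\label{eq:pi}
s_w=1+\frac{\|w\|_1^2}{\hat\lambda},\qquad
\pi(l)=\frac1{s_w}\Bigl(w(l)^2+\frac{|w(l)|\,\|w\|_1}{\hat\lambda}\Bigr).
\end{equation}
For a fresh sample $x$, let $\xi$ be the average of $w(l)x(l)/\pi(l)$ over $\lceil s_w\rceil$ indices drawn independently from $\pi$. Let $\xi'$ be computed from the same $x$ with new indices. Define $\widehat L(w,w)$ as the average of $\xi\xi'-1$ over the samples, and obtain $\widehat L$ by polarization.

\paragraph{Strong signals: $\hat\lambda>p$.}
Let $W$ be an orthonormal basis of $\cC$. For a fresh sample $x$, draw a set $S$ of $d$ coordinates with probability $\det(W(S,:))^2$, and form the interpolant $\tilde x=WW(S,:)^{-1}x(S)$. Let $\tilde x'$ be computed from the same $x$ with a new set. Define $\widehat L(v,w)$ as the symmetrized average of $(v^T\tilde x)(w^T\tilde x')-v^Tw$. This is the least-squares step of SuperPCA with rows chosen by volume sampling.

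\section{Conclusion}
The cost of PCA in scalar measurements is governed by \eqref{eq:rate}. The signal directions enter only through their $\ell_1$ norms, and the two-stage strategy proposed in \cite{superpca} becomes optimal once the subsampling is randomized and the Rayleigh--Ritz step is corrected. Our constants depend on $k$, and for $r>1$ on $\beta_1/\beta_r$. Their sharp form remains open, as does the case of anisotropic noise. We have not tested Algorithm~\ref{alg} numerically.

\section{Proofs of the main results}\label{sec:proofs}
By scaling we take $\sigma=1$, except where $\sigma$ is estimated. Write $\beta=\beta_1$, $\lambda=\lambda_1$, $\cR=\cR_B(K)$, and
\[
b_j=\frac{\beta_j}\beta,\quad g=\frac\Delta\beta,\quad g_j=\frac{\Delta_j}\beta,\quad
\nu_j=\nu(u_j),\quad \nu_0=\frac{\sqrt{\lambda\lambda_{r+1}}}{\beta\sqrt B},\quad \bar\nu=\nu_0+\frac{\eps_0}{\sqrt p}.
\]
Then $g=g_r\le g_j\le1$. The norm $\nu(v)=\nu_0\|v\|+(\eps_0/p)\|v\|_1$ lies between $\nu_0$ and $\bar\nu$ on unit vectors, and
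\begin{equation}\label{eq:R}
\cR\asymp\eps_0+\sum_{j=1}^k\frac{\nu_j}{g_j}+\frac{\eps_0^2}{g\sqrt p}+\sum_{j=1}^k\frac{\nu_j^2}{gg_j}.
\end{equation}
We may assume that $\cR$ is below a sufficiently small constant, since otherwise the upper bound is trivial. Using $\nu_0\le\nu_r\lesssim g\cR$ and $\eps_0^2/\sqrt p\lesssim g\cR$, we get
\begin{equation}\label{eq:basic}
\frac{\tau_j}{g_j}+\frac{\tau_j^2}{gg_j}\lesssim\cR,\qquad \bar\nu\lesssim\cR,\qquad
\bar\nu(\bar\nu+\eps_0)\lesssim g\cR,\qquad \eps_0\bar\nu\le\tau_j .
\end{equation}
Let $m\ge r$ be the number of indices with $b_j\ge1/(2\kappa)$. For $j>m$ we have $b_j<b_r/2$ and $g_j\ge1/(2\kappa)$.

\subsection{A perturbation lemma}
\begin{lemma}\label{lem:graded}
Let $T=\diag(a_1,\dots,a_N)+E$ be symmetric, with $a_j>\mu$ for $j\le r$, $a_j<\mu$ for $j>r$, and $|E_{ij}|\le w_i+w_j$ for some $w_j\ge0$. Put
\[
d_j=|a_j-\mu|,\quad d_0=\min_jd_j,\quad \alpha_1=\max_j\frac{w_j}{d_j},\quad \alpha_2=\max_j\frac{w_j^2}{d_0d_j},
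\]
and suppose $\alpha:=\alpha_1+\alpha_2\le1/(16N^2)$.
\begin{enumerate}
\item[(a)] $T$ has exactly $r$ eigenvalues above $\mu$, and all its eigenvalues are at distance at least $d_0/2$ from $\mu$. Let $P_T$ be the projector on the leading $r$ eigenvectors and $P=\diag(I_r,0)$. Let $F_{ij}=F_{ji}=E_{ij}/(a_i-a_j)$ for $i\le r<j$, with all other entries zero. Then
\[
\|P_T-P-F\|\le4N^2\alpha_2,\qquad \|P_T-P\|\le4N^2\alpha .
\]
\item[(b)] If $Tx=\theta x$, $\|x\|=1$ and $d'=|\theta-\mu|$, then $\sum_jw_j|x_j|\le C_N\min\{\alpha d',\sqrt{\alpha d_0d'}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For real $s$ let $R=(\diag(a_j)-\mu-\mathrm is)^{-1}$ and $G=|R|^{1/2}E|R|^{1/2}$. Then $\|R\|=(d_0^2+s^2)^{-1/2}$ and
\[
\|G\|_F^2\le4\Bigl(\sum_i|R_{ii}|\Bigr)\Bigl(\sum_jw_j^2|R_{jj}|\Bigr)\le4N^2\alpha_2d_0\|R\|\le\tfrac14 .
\]
We have $T-\mu-\mathrm is=|R|^{-1/2}(\Phi+G)|R|^{-1/2}$ with $\Phi$ diagonal and unitary, and $\|(\Phi+G)^{-1}\|\le2$. At $s=0$ this bound and Sylvester's law of inertia give the claims about eigenvalues.

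Let $\widehat R=(T-\mu-\mathrm is)^{-1}$. Then $P_T-P=\frac1{2\pi}\int_\R(\widehat R-R)\,ds$ and $\widehat R-R=-RER+RE\widehat RER$. The first term contributes $F$. The second has norm at most $2\|R\|\|G\|^2\le8N^2\alpha_2d_0/(d_0^2+s^2)$, so it contributes at most $4N^2\alpha_2$. Since $\|F\|\le N\alpha_1$, part (a) follows.

For (b), let $w'=\sum_jw_j|x_j|$ and $h=\min\{\alpha d',\sqrt{\alpha d_0d'}\}$. If $d_j\le2d'$ then $w_j\le2h$. If $d_j>2d'$ then $(\theta-a_j)x_j=(Ex)_j$ gives $|x_j|\le2(Nw_j+w')/d_j$. Hence
\[
w'\le2Nh+2N^2\alpha d_0+2N\alpha w'.
\]
Since $d'\ge d_0/2$ we have $\alpha d_0\le2h$, and the last term can be absorbed.
\end{proof}

\subsection{The candidate subspace}
In the proof of the upper bound we assume $B\ge Cp$ with $C$ large. We use the larger norm
\[
\nu^+(v)=\frac{\sqrt\lambda}{\beta\sqrt B}\bigl(\sqrt\lambda\,\|v\|+\|v\|_1\bigr)\le\chi\|v\|,\qquad
\chi=\frac{\sqrt\lambda(\sqrt\lambda+\sqrt p)}{\beta\sqrt B}.
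\]
Note that $\chi\le B^{-1/2}+2\eps_0$ is small and that $\eps_0^2\asymp p\lambda/(n\beta^2)$.

\begin{lemma}\label{lem:pilot}
Write $\Omega=UH+Z$ with $U^TZ=0$. If $C_1$ is large enough, then with probability at least $0.99$:
\begin{enumerate}
\item[(a)] $\beta/2\le\hat\beta\le2\beta$, and hence $\rho\asymp\eps_0\min\{\chi,\eps_0\}$;
\item[(b)] $\|Z\|\lesssim\eps_0$, and $M=H^TH+D$ with $\frac12\rho I\preceq D\preceq\frac32\rho I$;
\item[(c)] for each $j\le m$ there is $y_j$ with $Hy_j=e_j$ and $\|y_j\|\lesssim1$;
\item[(d)] $\tr((I-P_\cC)K)\lesssim p$, where $P_\cC$ is the projector on $\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $O(k^2)$ events. Each is given a sufficiently small failure probability by enlarging its constant, using Markov's inequality where a moment is bounded.

(a) By \cite{klnorm}, $\E\|\widehat K_1-K\|\lesssim\sqrt{\|K\|\tr K/n}+\tr K/n$. As $\tr K\le p+k\beta$, this is $O(\beta(\eps_0+n^{-1/2}))$. So we may assume
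\begin{equation}\label{eq:opnorm}
\|\widehat K_1-K\|\le\beta/(32\kappa),
\end{equation}
which gives (a).

(b) Condition on $X_1$. Let $P_0$ project on the orthogonal complement of $\spn(U,Q)$, of dimension $p_0\ge p-2k$. Let $P_1=I-UU^T-P_0$, a projector of rank at most $k$. Then $Z^TZ=\Omega^TP_0\Omega+\Omega^TP_1\Omega$. We have
\[
\hat\beta P_0\Omega=P_0[X_2,X_3]J,\qquad J=\diag\bigl(X_2^TQ/n,\ (\hat\lambda/n)^{1/2}I_k\bigr).
\]
Since $P_0K=P_0$ and $P_0Q=0$, the matrix $P_0[X_2,X_3]$ is standard Gaussian on the range of $P_0$ and independent of $J$. Given $J$, the matrix $\hat\beta^2\Omega^TP_0\Omega$ is therefore Wishart with $p_0$ degrees of freedom and scale
\[
J^TJ=n^{-1}\diag(Q^T\widehat K_2Q,\hat\lambda I_k),\qquad \|J^TJ\|\lesssim\lambda/n .
\]
It differs from $pJ^TJ$ by $O(\sqrt p\,\lambda/n)$. Next, $\hat\beta P_1\Omega=[P_1(\widehat K_2-K)Q,(\hat\lambda/n)^{1/2}P_1X_3]$ has expected squared Frobenius norm $O(\lambda/n)$. Hence
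\[
\|Z^TZ-pJ^TJ/\hat\beta^2\|\le C(k)\sqrt p\,\hat\lambda/(n\hat\beta^2),
\]
and (b) holds with $C_1=2C(k)$.

(c) Let $f$ be the continuous function that is $0$ on $[0,1+\beta/(8\kappa)]$, is $1$ on $[1+\beta/(4\kappa),\infty)$, and is affine in the square root of its argument in between. Put $\phi_j=f(\widehat K_1)u_j$, so $\|\phi_j\|\le1$. By \eqref{eq:opnorm} and Weyl's inequality, $\phi_j\in\spn(Q)$. Moreover $\|(\widehat K_1-\lambda_j)u_j\|\le\beta/(32\kappa)$ and $\lambda_j\ge1+\beta/(2\kappa)$, so $u_j^T\phi_j\ge1-1/64$.

Let $l\ne j$. Without conditioning, $u_l^T\phi_j$ has mean zero, because the reflection $I-2u_lu_l^T$ preserves the law of $X_1$ and changes its sign. To bound its variance, note that $h(x)=f(x^2)$ has Lipschitz constant $O(\sqrt\lambda/\beta)$, and that $f(\widehat K_1)$ is the upper left block of
\[
h\left(\frac1{\sqrt n}\begin{bmatrix}0&X_1\\X_1^T&0\end{bmatrix}\right).
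\]
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. So $u_l^T\phi_j$ is a Lipschitz function of the standard Gaussian matrix $K^{-1/2}X_1$, with constant $O(\lambda/(\beta\sqrt n))$. By the Gaussian Poincar\'e inequality and $\beta_l/\beta\le\lambda_l/\lambda$, we may assume
\[
\beta_l|u_l^T\phi_j|\lesssim\beta_l\lambda/(\beta\sqrt n)\le\sqrt{\lambda\lambda_l/n}.
\]
Given $X_1$, the variable $u_l^T(\widehat K_2-K)\phi_j$ has mean zero and variance at most $2\lambda\lambda_l/n$ for every $l\le k$. Together these bounds give
\[
U^T(\widehat K_2-I)\phi_j=\beta_j(u_j^T\phi_j)e_j+(\hat\lambda/n)^{1/2}(\Lambda+I)^{1/2}h_j,\qquad\|h_j\|\lesssim1 .
\]
Now $U^TX_3=(\Lambda+I)^{1/2}G$ with $G$ a standard Gaussian $k\times k$ matrix, and we may assume $\|G^{-1}\|\lesssim1$. Then (c) holds with
\[
y_j=\frac{\hat\beta}{\beta_j\,u_j^T\phi_j}\begin{bmatrix}Q^T\phi_j\\-G^{-1}h_j\end{bmatrix}.
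\]

(d) Since $(I-P_\cC)X_3=0$, we have $(I-P_\cC)U(\Lambda+I)^{1/2}=-(I-P_\cC)(I-UU^T)X_3G^{-1}$. The right-hand side has Frobenius norm $O(\sqrt p)$.
\end{proof}

\subsection{The subsampled measurements}
\begin{lemma}\label{lem:second}
Condition on a first round satisfying Lemma~\ref{lem:pilot}. With probability at least $0.99$, for all $v,w\in\cC$,
\begin{equation}\label{eq:form1}
|\widehat L(v,w)-v^TLw|\lesssim\beta\bigl(\nu^+(v)\|w\|+\|v\|\nu^+(w)\bigr).
\end{equation}
If $\hat\lambda>p$, then on the same event, with $\Gamma(v)=v^TKv+p\|v\|^2$,
\begin{equation}\label{eq:form2}
|\widehat L(v,w)-v^TLw|\lesssim\sqrt{\Gamma(v)\Gamma(w)/B}.
\end{equation}
\end{lemma}
\begin{proof}
Recall that a nonnegative quadratic form $\psi$ of a centered Gaussian vector satisfies $\E\psi^2\le3(\E\psi)^2$.

Suppose $\hat\lambda\le p$, and let $w$ be one of the unit vectors used. Given $x$, the variables $\xi,\xi'$ are independent with mean $w^Tx$, so $\E\xi\xi'=w^TKw$. Also
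\[
\E[\xi^2\mid x]\le\psi(x):=(w^Tx)^2+\sum_{l:\,w(l)\ne0}\frac{w(l)^2}{s_w\pi(l)}x(l)^2,\qquad
\frac{w(l)^2}{s_w\pi(l)}\le\min\Bigl\{1,\frac{\hat\lambda|w(l)|}{\|w\|_1}\Bigr\}.
\]
Since $\E x(l)^2=1+L_{ll}$, we get $\E\psi\le\lambda+\hat\lambda+\tr L\lesssim\lambda$, and so $\E(\xi\xi')^2\lesssim\lambda^2$. As $s_w\le p+1$ and $B\ge Cp$, the number of samples is of order $B/s_w$. By Chebyshev's inequality the error of $\widehat L(w,w)$ is $O(\lambda\sqrt{s_w/B})=O(\beta\nu^+(w))$ for all the vectors used. Polarization gives \eqref{eq:form1} for the pairs $(q_i,q_j)$. By \eqref{eq:basis}, $\sum_i|q_i^Tv|\,\nu^+(q_i)\lesssim\nu^+(v)$, so bilinearity extends it to $\cC$.

Suppose $\hat\lambda>p$. Derezi\'nski and Warmuth \cite{dw} prove that volume sampling satisfies
\[
\E[\tilde x\mid x]=P_\cC x,\qquad \E[\|\tilde x-x\|^2\mid x]\le(d+1)\|x-P_\cC x\|^2 .
\]
For $v\in\cC$ it follows that $\E[(v^T\tilde x)^2\mid x]\le(v^Tx)^2+d\|v\|^2\|x-P_\cC x\|^2$. By Lemma~\ref{lem:pilot}(d) this quadratic form has mean $O(\Gamma(v))$. So $(v^T\tilde x)(w^T\tilde x')$ has mean $v^TKw$ and second moment $O(\Gamma(v)\Gamma(w))$. The number of samples is of order $B$. Chebyshev's inequality, applied to a $\Gamma$-orthonormal basis of $\cC$, proves \eqref{eq:form2}. This implies \eqref{eq:form1}, because $p\lesssim\lambda$.
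\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
We first show that Algorithm~\ref{alg} has error $O(\cR)$ on the events of Lemmas~\ref{lem:pilot} and~\ref{lem:second}. Write $y^TAy'/\beta=\mathsf a(y,y')+\mathsf e(y,y')$, where
\[
\mathsf a(y,y')=\sum_{l\le k}b_l(Hy)_l(Hy')_l
\]
and $\mathsf e$ is the measurement error. Put $\zeta=1+\eps_0/\sqrt\rho$. Considering separately the cases $\chi\le\eps_0$ and $\chi>\eps_0$ in Lemma~\ref{lem:pilot}(a), we find
\begin{equation}\label{eq:zeta}
\chi\zeta\lesssim\chi+\sqrt\rho,\qquad(\chi+\sqrt\rho)\zeta\lesssim\chi+\eps_0 .
\end{equation}

\paragraph{An adapted basis.}
The vectors of Lemma~\ref{lem:pilot}(c) satisfy $y_i^TMy_j=\delta_{ij}+O(\rho)$. Multiplying them by the inverse square root of this Gram matrix gives $M$-orthonormal vectors $\tilde y_1,\dots,\tilde y_m$ with the same span. Each $H\tilde y_j$ is supported on the first $m$ coordinates, and
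\[
H\tilde y_j=e_j+O(\rho),\qquad \Omega\tilde y_j=u_j+O(\eps_0),\qquad \nu^+(\Omega\tilde y_j)\le\nu^+(u_j)+O(\eps_0\chi).
\]
Let $y$ be $M$-orthogonal to them, with $y^TMy=1$. Then $\|Hy\|\le1$ and $\|y\|\lesssim\rho^{-1/2}$, so $\|\Omega y\|\lesssim\zeta$. For $j\le m$ we have $(Hy)_j=-y_j^TDy=O(\sqrt\rho)$. Hence
\begin{equation}\label{eq:compl}
|\mathsf a(\tilde y_j,y)|\lesssim\sqrt\rho,\qquad \mathsf a(y,y)\le b_{m+1}+O(\rho).
\end{equation}
By \eqref{eq:form1} and \eqref{eq:zeta}, $|\mathsf e(\tilde y_j,y)|\lesssim\chi+\sqrt\rho$ and $|\mathsf e(y,y)|\lesssim\chi\zeta^2\lesssim\chi+\eps_0$.

Complete the $\tilde y_j$ to an $M$-orthonormal basis of $\R^{2k}$ whose last $2k-m$ vectors diagonalize the restriction of $A$ to their span. In this basis the pencil $(A/\beta,M)$ becomes a symmetric matrix
\[
T=\diag(a_1,\dots,a_{2k})+\begin{bmatrix}E_0&E_1^T\\E_1&0\end{bmatrix},
\]
where $a_j=b_j$ for $j\le m$, $a_j\le\frac34b_r$ for $j>m$, and
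\begin{equation}\label{eq:blocks}
|(E_0)_{ij}|\lesssim\nu^+(u_i)+\nu^+(u_j)+\eps_0\chi,\qquad\|E_1\|\lesssim\chi+\sqrt\rho .
\end{equation}
By Weyl's inequality the $r$ leading eigenvalues of $T$ exceed $\frac78b_r$. Let $x$ be a unit vector in their eigenspace. The last block row of the eigenvalue equations gives $\|(x_j)_{j>m}\|\lesssim\|E_1\|$. The corresponding vector of the output space is therefore
\begin{equation}\label{eq:output}
\sum_jx_j\Omega\tilde y_j=\sum_{j\le m}x_ju_j+O(\eps_0+\zeta\|E_1\|).
\end{equation}
It suffices to show that $\zeta\|E_1\|\lesssim\cR$ and that $|x_j|\lesssim\cR$ for $r<j\le m$. Then \eqref{eq:output} lies within $O(\cR)$ of a vector of $\spn(U_1)$ of norm at least $1/2$, so the output has dimension $r$ and error $O(\cR)$.

\paragraph{Case $m>r$.}
Here $\lambda_{r+1}\asymp\lambda$, so $\nu^+\asymp\nu$ and $\chi\asymp\bar\nu$. By \eqref{eq:zeta}, $\zeta\|E_1\|\lesssim\cR$. Apply Lemma~\ref{lem:graded} with $\mu=b_r-g/8$. Then $d_0=g/8$, $d_j\ge g_j/8$ for $j\le m$, and $d_j\ge b_r/8$ for $j>m$. By \eqref{eq:blocks} and \eqref{eq:basic} we may take $w_j=C\tau_j$ for $j\le m$ and $w_j=C\sqrt{\bar\nu(\bar\nu+\eps_0)}$ for $j>m$. Then \eqref{eq:basic} gives $\alpha\lesssim\cR$, and so $|x_j|\lesssim\cR$ for all $j>r$.

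\paragraph{Case $m=r$ and $\lambda\le2p^2$.}
Here $\chi\lesssim\eps_0$, and \eqref{eq:zeta} gives $\zeta\|E_1\|\lesssim\eps_0$.

\paragraph{Case $m=r$ and $\lambda>2p^2$.}
Here $\hat\lambda>p$, $\rho\asymp\eps_0^2$, $\zeta\asymp1$ and $\beta\rho\lesssim p^2/B\le p$. We have $\Gamma(\Omega\tilde y_j)\lesssim\lambda$ for $j\le r$, and $\Gamma(\Omega\tilde y_j)\lesssim\beta_{r+1}+p$ for $j>r$ by \eqref{eq:compl}. So \eqref{eq:form2} and \eqref{eq:compl} give
\[
\|E_1\|\lesssim\eps_0+\frac{\sqrt{\lambda(\beta_{r+1}+p)}}{\beta\sqrt B}\le\eps_0+\bar\nu\lesssim\cR .
\]

\paragraph{Unknown noise level.}
In the first round, spend half of the budget reading the first $k+1$ coordinates of separate samples. Their covariance has smallest eigenvalue exactly $\sigma^2$. With probability $0.99$ their sample covariance lies between $1-\eta$ and $1+\eta$ times this covariance, where $\eta=C(k)/\sqrt B\le1/2$. Its smallest eigenvalue $\hat\sigma^2$ then satisfies $|\hat\sigma^2/\sigma^2-1|\le\eta$.

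Run Algorithm~\ref{alg} with budget $B/C_2$ on other samples divided by $\hat\sigma$, and condition on $\hat\sigma$. If these samples had covariance $L+\hat\sigma^2I$, the error would be $O(\cR)$ with probability $0.98$. On a set $S$ of coordinates, the divergence between that law and the true one is at most $\eta^2|S|$. By the chain rule, the divergence between the two laws of the whole run is at most $C(k)^2/C_2$. For large $C_2=C_2(k)$, Pinsker's inequality shows that the success probability is at least $0.9$.

\paragraph{Confidence.}
Run $O(\log(1/\delta))$ independent copies in parallel, dividing the budget equally, and return the output whose median distance to all the outputs is smallest. With probability at least $1-\delta$, more than half of the copies succeed. By the triangle inequality, the selected output then has at most three times their error bound. \qed

\subsection{The information in $B$ measurements}
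We call the record of an algorithm's random bits, choices and observations its \emph{transcript}. For a vector $z$ write $\|z\|_S^2=z(S)^TK(S,S)^{-1}z(S)$. Then $\|z\|_S^2\le z^TK^{-1}z$, and $\|z\|_S\le\|z(S)\|$ when $K\succeq I$.

\begin{lemma}\label{lem:info}
Let the covariance $K\succ0$ depend smoothly on a parameter $\vartheta$. Suppose that at a given point $\partial K/\partial\vartheta_l=z_lw^T+wz_l^T$, where $w^TK^{-1}w\le\omega$ and $\sum_l\|z_l\|_S^2\le\gamma|S|$ for all $S$. Then the Fisher information of the transcript has trace at most $C\gamma\omega B$, both for samplewise algorithms with budget $B$ and for entrywise algorithms with budget $B/\log(2p)$. In the samplewise case the hypothesis is needed only for sets that the algorithm can choose.
\end{lemma}
\begin{proof}
Number the samples in the order in which they are first read, and let $S_i$ be the final set of entries read from $x_i$. The algorithm's choices depend only on observed entries. Given the transcript, the samples are therefore independent, and each has its usual Gaussian law conditional on $x_i(S_i)$.

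Fix $l$ and write $z=z_l$. The score of the transcript is $\sum_i\mathsf s_i$, where $\mathsf s_i$ is the conditional expectation of the score of the full sample $x_i$. By conditional independence, $\E\mathsf s_i\mathsf s_j$ equals the expected product of two full scores, which is zero for $i\ne j$. Let $Z_i$ and $W_i$ be the conditional expectations of $z^TK^{-1}x_i$ and $w^TK^{-1}x_i$. With $S=S_i$,
\[
Z_i=z(S)^TK(S,S)^{-1}x_i(S),\qquad \mathsf s_i=Z_iW_i-z(S)^TK(S,S)^{-1}w(S).
\]
The square of the last term is at most $\omega\|z\|_{S_i}^2$. The conditional variance of $z^TK^{-1}x_i$ is $z^TK^{-1}z-\|z\|_{S_i}^2$, so $\E Z_i^2=\E\|z\|_{S_i}^2$.

For a samplewise algorithm, $S_i$ is independent of $x_i$, and Isserlis' formula gives $\E\mathsf s_i^2\le2\omega\E\|z\|_{S_i}^2$. Summing over $l$ and $i$ gives $2\gamma\omega B$.

For an entrywise algorithm, the event $O_i=\{S_i\ne\emptyset\}$ is still independent of $x_i$. By Jensen's inequality, given $O_i$, convex functions of $Z_i$ or $W_i$ have no larger mean than the same functions of $z^TK^{-1}x_i$ or $w^TK^{-1}x_i$. With $a=8\log(2p)$, the Cauchy--Schwarz inequality gives
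\[
\E Z_i^2W_i^2\le a\omega\E Z_i^2+(\E Z_i^4)^{1/2}\bigl(\E(W_i^2-a\omega)_+^2\bigr)^{1/2}
\le a\omega\E\|z\|_{S_i}^2+C\,\Prob(O_i)\,\omega\,\frac{z^TK^{-1}z}p .
\]
Now sum over $l$ and $i$, using $\sum_lz_l^TK^{-1}z_l\le\gamma p$ and $\Prob(O_i)\le\E|S_i|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\mu=b_r-g/2$. If $V$ has orthonormal columns $v_j$ and $\|V-U\|\le\eps_0$, then $\nu(v_j)\le\nu_j+\eps_0\bar\nu\le2\tau_j$.

\paragraph{Part (a).}
Apply Lemma~\ref{lem:graded} to $\diag(b_j)+E$ with $w_j=\tau_j$. Here $d_0=g/2$ and $d_j\asymp g_j$, so $\alpha\lesssim\cR$. Put $d_j'=|\beta_j'/\beta-\mu|$. Exactly $r$ of the numbers $\beta_j'/\beta$ exceed $\mu$, and the directions $u_j'$ of $K'$ satisfy
\begin{equation}\label{eq:stable}
d_j'\ge g/4,\qquad \nu(u_j')\lesssim\min\Bigl\{\cR d_j',\sqrt{\cR gd_j'}\Bigr\}.
\end{equation}
The gaps of $K'$ satisfy $\Delta_j'\ge\beta d_j'$ and $\Delta'\ge\beta g/4$. The quantities $\eps_0$ and $\nu$ change by bounded factors when computed for $K'$. Substituting in \eqref{eq:R} proves (a).

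For part (b) we first prove a lower bound of order $\eps_0$. For the other terms of \eqref{eq:R}, we move to a nearby matrix at which they appear as first-order terms, and use a two-point argument there.

\paragraph{Step 1: the term $\eps_0$.}
Let $t$ be a small constant, $P_\perp=I-UU^T$ and $\eta=t\eps_0/\sqrt p$. For $\vartheta\in[-1,1]^p$ put $h=\eta P_\perp\vartheta$, and let $K_\vartheta$ be obtained from $K$ by replacing $u_1$ with
\[
u_\vartheta=\sqrt{1-\|h\|^2}\,u_1+h .
\]
Since $\|h\|\le t\eps_0$, we have $K_\vartheta\in\cK_B(K)$. The Jacobian of $u_\vartheta$ has norm at most $2\eta$, so its columns $z_l$ satisfy $\sum_l\|z_l(S)\|^2\le4\eta^2|S|$. Lemma~\ref{lem:info}, with $w=\beta u_\vartheta$ and $\omega=\beta^2/\lambda$, bounds the trace of the information by $Ct^2p\le p$.

Give the coordinates of $\vartheta$ independent priors with density $\cos^2(\pi x/2)$, whose information is $\pi^2$. The multivariate van Trees inequality \cite{gill} bounds the Bayes risk for $h$ from below by $(\E\operatorname{div}_\vartheta h)^2$ divided by the sum of the expected information traces of the data and the prior. So every estimator $\hat h$ satisfies
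\[
\E\|\hat h-h\|^2\ge\frac{\eta^2(p-k)^2}{(1+\pi^2)p}\ge\frac{t^2\eps_0^2}{44}.
\]
Take for $\hat h$ the projection of $P_\perp\widehat U_1\widehat U_1^Tu_1$ on the ball of radius $t\eps_0$. Then $\|\hat h-h\|\le2t\eps_0$, so $\|\hat h-h\|\ge t\eps_0/10$ with probability at least $\frac14(\frac1{44}-\frac1{100})>\frac1{400}$. The true projector $\Pi_\vartheta$ satisfies $P_\perp\Pi_\vartheta u_1=\sqrt{1-\|h\|^2}\,h$, and so
\[
\|\hat h-h\|\le\|\widehat U_1\widehat U_1^T-\Pi_\vartheta\|+\|h\|^3 .
\]
Hence for some $\vartheta$ the error is at least $t\eps_0/20$ with probability at least $1/400$.

\paragraph{Step 2: choice of a base point.}
Call $(K^\circ,u,v)$ a \emph{base point} if the following conditions hold.
\begin{itemize}
\item $K^\circ=I+V^\circ(\Lambda+\beta E^\circ)V^{\circ T}$ belongs to $\cK_B(K)$, with $\|V^\circ-U\|\le\eps_0/2$, with $|E^\circ_{ij}|\le(\tau_i+\tau_j)/2$, and with strengths within a factor $1.1$ of those of $K$.
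\item $u,v\in\spn(V^\circ)$ are unit eigenvectors of $K^\circ$, with eigenvalues $1+\beta b_u$ and $1+\beta b_v$. The numbers $b_u,b_v$ lie on opposite sides of $\mu$, and $b_u\gtrsim1$, $1+\beta b_v\gtrsim\lambda_{r+1}$.
\end{itemize}
Its \emph{value} is $\nu(v)/|b_u-b_v|$. We claim that either $\cR\lesssim\eps_0$, in which case Step 1 finishes the proof, or some base point has value $\gtrsim\cR$.

If $m=r$, then $g\gtrsim1$ and $\cR\lesssim\eps_0+\nu_0$. For $r=k$ we have $\nu_0\le\eps_0$. For $r<k$ the base point $(K,u_r,u_{r+1})$ has value at least $\nu_0$.

Let $m>r$. The terms of \eqref{eq:R} with $j>m$ are
\[
O(\bar\nu+\bar\nu^2/g)=O\bigl(\eps_0+\nu_r/g+\eps_0^2/(g\sqrt p)\bigr).
\]
For $j\in\{r,r+1\}$ we have $\nu_j^2/(gg_j)=(\nu_j/g_j)^2\le\nu_j/g_j$. So three kinds of term remain. For $j\le m$, let $i$ be the index in $\{r,r+1\}$ with $b_i$ and $b_j$ on opposite sides of $\mu$, so that $|b_i-b_j|=g_j$. Let $i'$ be the other index in $\{r,r+1\}$. We use twice that $\max_\pm\nu(y\pm y')\ge\nu(y')$ for any vectors $y,y'$.

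(i) The base point $(K,u_i,u_j)$ has value $\nu_j/g_j$.

(ii) By averaging, some $s\in\{\pm1\}^p$ has $\|P_\perp s\|^2\ge p-k$. The unit vector $f=P_\perp s/\|P_\perp s\|$ then has $\|f\|_1\ge s^Tf\ge\sqrt{p/2}$. Replace $u_r$ by $v=u_r\cos(\eps_0/2)\pm f\sin(\eps_0/2)$ and take $u=u_{r+1}$. For one of the signs the value is $\gtrsim\eps_0^2/(g\sqrt p)$.

(iii) For $j\le m$ outside $\{r,r+1\}$, take $V^\circ=U$ and $E^\circ_{ij}=E^\circ_{ji}=\pm\nu_j/2$, with all other entries zero. This moves $b_i$ and $b_j$ away from each other, each by at most $\nu_j^2/g_j\lesssim g\cR$. The eigenvector near $u_i$ becomes $v=u_i\cos\theta\pm u_j\sin\theta$ with $\tan2\theta=\nu_j/g_j$. Take $u=u_{i'}$, so that $g\le|b_u-b_v|\le2g$. For one of the signs the value is $\gtrsim\nu_j^2/(gg_j)$.

This proves the claim. Fix a base point of value $\gtrsim\cR$, and for $0\le t\le1$ define
\begin{equation}\label{eq:path}
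z=\nu_0v+\frac{\eps_0}p\sign(v),\qquad K_t=K^\circ+\beta b_u\bigl[(u+tz)(u+tz)^T-uu^T\bigr].
\end{equation}
Then $z^Tv=\nu(v)$, $|z^Tq|\le\nu(q)$ for all $q$, and $\|z\|\le\bar\nu$. We show that for a small constant $t$, the matrix $K_t$ lies in the neighborhood, is hard to distinguish from $K^\circ$, and has a well separated leading subspace.

\paragraph{Step 3: $K_t\in\cK_B(K)$.}
Let $T^\circ=\diag(b_j)+E^\circ$ and $o=V^{\circ T}u$. Then $K_t=I+\beta WT^\circ W^T$ with $W=V^\circ+tzo^T$. Write $z=V^\circ y+z_\perp$ with $V^{\circ T}z_\perp=0$. We have $|y_l|\le2\tau_l$, and $\|z_\perp\|\le\eps_0/\sqrt p$ because $v\in\spn(V^\circ)$. Set
\[
G_0=I+tyo^T,\quad F=tz_\perp o^TG_0^{-1},\quad V=(V^\circ+F)(I+F^TF)^{-1/2},\quad G=(I+F^TF)^{1/2}G_0 .
\]
Then $W=VG$, $V^TV=I$ and $\|V-V^\circ\|\lesssim t\eps_0$. Row $l$ of $G-I$ has norm $O(t\tau_l+t^2\eps_0^2/p)=O(t\tau_l)$. So the $(i,j)$ entry of
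\[
GT^\circ G^T-T^\circ=(G-I)T^\circ G^T+T^\circ(G-I)^T
\]
is $O(t(\tau_i+\tau_j))$. By Ostrowski's theorem, congruence by $G$ multiplies each eigenvalue by $1+O(t)$. Thus $K_t\in\cK_B(K)$ for small $t$.

\paragraph{Step 4: indistinguishability.}
We have $dK_t/dt=zw^T+wz^T$ with $w=\beta b_u(u+tz)$. From $K_t\succeq I+\beta b_u(u+tz)(u+tz)^T$ we get $w^TK_t^{-1}w\lesssim\beta^2/\lambda$. From $K_t\succeq I+\beta b_vvv^T$ we get $v^TK_t^{-1}v\lesssim1/\lambda_{r+1}$. Hence, for nonempty $S$ and with the seminorm computed at $K_t$,
\[
\|z\|_S^2\lesssim\frac{\nu_0^2}{\lambda_{r+1}}+\frac{\eps_0^2}{p^2}|S|\lesssim\frac{\lambda}{\beta^2B}|S| .
\]
By Lemma~\ref{lem:info}, the Fisher information $I(t)$ is $O(1)$ along the path. The total variation distance between the transcripts under $K^\circ$ and $K_t$ is at most $\frac12\int_0^t\sqrt{I(s)}\,ds$, which is at most $1/2$ for small $t$.

\paragraph{Step 5: separation.}
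Choose an orthonormal eigenbasis $(q_l)$ of $K^\circ$ on $\spn(V^\circ,z)$. It consists of a basis of $\spn(V^\circ)$ containing $u$ and $v$, and at most one further vector. Both $K^\circ$ and $K_t$ are the identity on the orthogonal complement. In this basis $(K_t-I)/\beta$ satisfies the hypotheses of Lemma~\ref{lem:graded} with $w_l=4t\nu(q_l)$. Indeed, we use \eqref{eq:stable} for the vectors in $\spn(V^\circ)$. For the further vector we use $d_l=\mu\ge b_r/2$, $\nu(q_l)\le\bar\nu$ and \eqref{eq:basic}. This gives $\alpha_1\lesssim t\cR$ and $\alpha_2\lesssim t^2\cR$.

The $(u,v)$ entry of the perturbation is $tb_u\nu(v)(1+tz^Tu)$. By Lemma~\ref{lem:graded}(a), the leading projectors of $K_t$ and $K^\circ$ differ in norm by at least
\[
\frac{tb_u\nu(v)(1+tz^Tu)}{|b_u-b_v|}-Ct^2\cR\ge ct\cR-Ct^2\cR\gtrsim\cR
\]
for a small constant $t$. By Step 4 and the triangle inequality, under one of the two matrices the algorithm errs by at least half of this distance with probability at least $1/4$. \qed

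\subsection{Proof of Proposition \ref{prop:schemes}}
(a) Let $f$ be the normalized projection of $u_2$ on the coordinates outside $\mathcal I$, with $f=0$ if this projection vanishes. Use the path in \eqref{eq:path} with $K^\circ=K$, $u=u_1$ and
\[
z=\bigl(\sqrt{|\mathcal I|}\,u_2+\sqrt p\,f\bigr)/\sqrt B .
\]
Both permitted sets $S$ satisfy $\|z(S)\|^2\le4|S|/B$. As in Step 4, the total variation distance is at most $1/2$ for a small constant $t$. As $B\to\infty$, first-order perturbation theory shows that the leading eigenvector turns by at least $(1-o(1))t\beta_1z^Tu_2/\Delta$. Since $\sqrt B\,z^Tu_2=\sqrt{|\mathcal I|}+\sqrt p\,\|u_2(\mathcal I^c)\|$, the two-point argument of Step 5 gives the claim.

(b) We keep only extreme samples, an idea used for estimating correlations in \cite{hadar}. Here $\cR\asymp\eps_0\asymp p/\sqrt B$. Every $K'\in\cK_B(K)$ equals $I+\beta'vv^T$ with $\|v-e_1\|\le\eps_0$ and $|\beta'-1|\lesssim\eps_0$. Read the first entry of $\lfloor B/2\rfloor$ samples. For large $p$, each satisfies $x(1)^2>\log p$ with probability at least $2/p$. With probability tending to one as $B\to\infty$, there are at least $\lfloor B/(2p)\rfloor$ such samples, and we read that many in full.

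Given $x(1)$, the vector $x(2{:}p)$ has mean $x(1)\vartheta$ and covariance of trace $O(p)$, where
\[
\vartheta=\frac{\beta'v(1)}{1+\beta'v(1)^2}\,v(2{:}p)=\tfrac12v(2{:}p)+O(\eps_0^2).
\]
The selection depends only on first entries. So, given these entries, the least-squares estimate $\hat\vartheta$ from the selected samples is unbiased, with mean squared error $O(p^2/(B\log p))$. By Markov's inequality, the direction of $(1,2\hat\vartheta^T)^T$ has error $O(\eps_0/\sqrt{\log p}+\eps_0^2)$ with probability at least $0.999$. For large $B$ the second term is negligible. \qed

\end{document}
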